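# A Reduction from One Sparse Direction to Sparse Dictionary Learning, and the Conditional Optimality of Squared Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract:** Signals that are close to $k$-sparse in an unknown dictionary, with bounded coefficients, can be re-encoded in polynomial time with $O(k^2)$ nonzeros each, up to a fixed additive relative error. We show that the exponent $2$ is optimal under the bipartite planted clique conjecture. The lower bound allows unbounded coefficients and almost quadratically many atoms, and it applies even if the learner only has to explain a fixed fraction of the energy. The hard instances follow the standard random overcomplete model, with sparsity above $\sqrt n$ in dimension $n$, vanishing Gaussian noise and a limited number of samples. The proof is a reduction that turns any sufficiently compressive dictionary learner into a test for a single sparse direction. The same reduction applies to whitened dual principal component pursuit. Under the planted sparse vector conjecture, it gives a trade-off between sparsity and dictionary size for algorithms that compete with the best orthonormal basis and depend polynomially on the inverse accuracy.

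**Keywords:** sparse dictionary learning; dual principal component pursuit; average-case reduction; planted clique; planted sparse vector

## 1. Introduction

This paper studies the computational cost of sparse dictionary learning (SDL),

$$
\min_{D\in\mathbb R^{n\times p},\,X\in\mathbb R^{p\times N}}\ \|Y-DX\|_{\rm F}^2\quad\text{s.t.}\quad \|d_j\|=1,\quad \|x_i\|_0\le k. \tag{1}
$$

Here $Y=[y_1,\dots,y_N]$ is the data matrix, the columns $d_j$ of $D$ are the atoms, and $x_i$ is the code of $y_i$.

For random data, the first provable algorithms stop near the sparsity $k=\sqrt n$ [1–3]. Later methods pass this level when sufficiently many samples are available [4–7]. For orthonormal dictionaries, $\ell_4$-norm maximization is fast in practice [8], and its population objective has no spurious local maxima [9].

Hazan and Ma [10] and Bhaskara and Tai [11] treat arbitrary data by allowing a larger representation. Suppose that a feasible point of (1) has error $\eta\|Y\|_{\rm F}^2$ and satisfies $\|x_i\|^2\le\Lambda\|y_i\|^2$. The algorithm of [11] then attains error $(\eta+\varepsilon)\|Y\|_{\rm F}^2$ in polynomial time, with

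$$
O(pk^2\Lambda^3/\varepsilon^5)\ \text{atoms}\quad\text{and}\quad O(k^2\Lambda^2/\varepsilon^4)\ \text{nonzeros per column}. \tag{2}
$$

The sparsity is squared, so this guarantee also becomes empty at $k=\sqrt n$.

Known lower bounds do not decide whether squaring is necessary. Tillmann [12] proves NP-hardness of dictionary learning. Bhaskara and Tai [11] give evidence against constant-factor approximations of their main subroutine, and ask whether its parameters can be improved. Auddy and Yuan [13] give low-degree evidence that independent component analysis needs quadratically many samples. Their result concerns identifying the components, which a solver for (1) need not do.

Our starting point is the work of Hu and Liu [14]. They observe that, after whitening, SDL and dual principal component pursuit (DPCP) [15] fit one model: maximizing $\|W^\top Y\|_m^m$ over the Stiefel manifold, with many columns for SDL and one for DPCP. We ask whether the two problems also share their computational difficulty. The one-direction problem is much better understood. Whitened Gaussian DPCP is the planted sparse vector problem, whose low-degree threshold was found by Mao and Wein [16]. Related single-spike problems are hard under planted clique assumptions [17–20].

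Two obstacles arise in passing from one direction to a dictionary. First, one atom carries a negligible part of the energy, so a learner may ignore it. Second, a learner with extra atoms and large coefficients may fit the data by cancellation, without returning any true atom.

### 1.1. Contribution

We overcome both obstacles with one unconditional reduction (Theorem 2). It has three conditional consequences.

- **The exponent in (2) is optimal** (Corollary 4). Assume the bipartite planted clique conjecture, and fix $c,\varepsilon\in(0,1)$ and $C\ge1$. No polynomial-time algorithm can guarantee relative error $1-\varepsilon$ with $p^{2-c}k^C$ atoms and $Ck^{2-c}$ nonzeros per column. This holds even when $\eta\le\varepsilon$ and $\Lambda=2$.
- **The $\sqrt n$ barrier holds on average** (Theorem 3). Under the same conjecture, consider a random dictionary with Bernoulli–Gaussian codes, $k\approx n^{1/2+\delta}$, signal-to-noise ratio $n^{\delta/6}$ and $p\log^2n\le N\le(p/k)^2n^{-\delta/6}$. No efficient algorithm finds a fixed fraction of the atoms. Nor can it compress the data by a factor $n^{\delta/3}$ while retaining a fixed fraction of the energy.
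- **Whitened DPCP reduces to SDL with an orthonormal benchmark** (Theorem 5). Assume the planted sparse vector conjecture. Suppose that an algorithm matches the best orthonormal basis with $k^{\lambda}$ nonzeros and $nk^{\lambda'}$ atoms, up to factors polynomial in the inverse accuracy, where $\lambda\ge1$ and $\lambda'\ge0$. Then $\lambda+\lambda'\ge2$.

To our knowledge, Corollary 4 is the first lower bound that matches the sparsity exponent of [11].

Several ingredients are classical. Hiding a challenge among exchangeable copies is a standard device in reductions. The passage from cliques to Gaussians follows [18,19]. Probing a black-box estimator with Gaussian noise comes from Stein's identity [21] and Monte Carlo risk estimation [22]. The new step is to show that the averaged Jacobian of any sufficiently compressive learner exposes the hidden atom.

### 1.2. Notations and Terminologies

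**Norms:** $\|\cdot\|$ is the Euclidean or operator norm, and $\langle\cdot,\cdot\rangle$ is the Euclidean or Frobenius inner product. We write $\Phi(M)=(M+M^\top)/2$. A code matrix is $K$-sparse if each column has at most $K$ nonzeros.

**Asymptotics:** Limits are taken as $n\to\infty$, and $L=\log n$. A variable with law ${\rm BG}(\rho)$ is $0$ with probability $1-\rho$ and $\mathcal N(0,1/\rho)$ otherwise.

**Algorithms:** Algorithms are randomized and use real arithmetic. Parameters are efficiently computable functions of $n$. A test *detects* a planted model if the sum of its two error probabilities tends to zero.

## 2. Model Description

In this section, we define the one-direction model, its dictionary counterpart and the class of outputs that a learner may use.

### 2.1. One Sparse Direction

Let $b\in(0,1]$ and $\tau\in\{0,1\}$. Draw $v$ uniformly from the unit sphere. Given $v$, the samples are independent copies of

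$$
a=b\,\xi\,v+z,\qquad \xi\sim{\rm BG}(\rho),\quad z\sim\mathcal N(0,I_n-\tau b^2vv^\top), \tag{3}
$$

where $\xi$ and $z$ are independent. Under the null hypothesis, the samples are $\mathcal N(0,I_n)$.

The case $\tau=b=1$ is whitened DPCP. Indeed, take standard Gaussian inliers on the hyperplane $v^\perp$ and a fraction $\rho$ of standard Gaussian outliers. Multiplying by the inverse square root of the covariance gives (3). The following is the detection form of the conjecture of Mao and Wein, who prove the corresponding bound for low-degree polynomials [16].

**Assumption PSV (planted sparse vector).** *Fix $\theta\in(1/2,1)$ and $\gamma>0$, and let $\rho=n^{\theta-1}$. No polynomial-time test detects (3) with $\tau=b=1$ from $(\rho n)^2n^{-\gamma}$ samples.*

The case $\tau=0$ is a spiked model. We derive its hardness from the next conjecture, stated by Brennan and Bresler [20].

**Assumption BPC (bipartite planted clique).** *Let $n$ and $N_0$ be polynomially related, $s=o(\sqrt n)$ and $t=o(\sqrt{N_0})$. No polynomial-time test detects a uniformly placed all-ones $s\times t$ submatrix in an $n\times N_0$ matrix of independent fair bits.*

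### 2.2. Dictionaries and Compressed Outputs

Given $p$, $\rho$ and $\beta>0$, put

$$
k=\rho p,\qquad \mathcal E=\beta^2p,\qquad \bar n=\min\{n,p\}.
$$

Let $D\in\mathbb R^{n\times p}$ have independent uniform unit columns, conditioned on $\|D\|^2\le9p/\bar n$. For $p\le n^{O(1)}$, this event has probability $1-e^{-\Omega(n)}$. Let $\Xi\in\mathbb R^{p\times N}$ have independent ${\rm BG}(\rho)$ entries. The dictionary model is

$$
Y=S+Z,\qquad S=\beta D\Xi, \tag{4}
$$

where, given $(D,\Xi)$, the columns of $Z$ are independent $\mathcal N(0,2I_n-\tau\beta^2DD^\top)$. Thus $k$ is the expected sparsity and $\mathcal E$ is the expected signal energy of a column.

We say that a set $\mathcal C\subset\mathbb R^{n\times N}$ has *complexity* $r\ge1$ if $\{M/\|M\|_{\rm F}:0\ne M\in\mathcal C\}$ has an $(nN)^{-1/2}$-net, in Frobenius norm, of size at most $e^r$. The range of any fixed decoder of $r$-bit messages has complexity $r$. Sparse factorizations also have small complexity, however large their entries are.

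**Proposition 1.** *Suppose $N\le n^{O(1)}$ and $u:=np'+KN\le nN$. The set of products $\hat D\hat X$, where $\hat D$ has at most $p'$ columns and $\hat X$ is $K$-sparse, has complexity $O(uL)$.*

**Proof.** There are at most $(p')^{KN}$ ways to list $K$ permitted positions in each column of $\hat X$. Fix one. The entries of $\hat D\hat X$ are then quadratic polynomials in at most $u$ variables.

Subtract from each entry every multiple of $1/(nN)$ in $[-1,1]$. This gives $m_0=nN(2nN+1)$ polynomials. By Warren's theorem, in the form that allows zero signs [23], they have at most $(16em_0/u)^u$ sign patterns. Two unit-norm products with the same pattern differ by at most $1/(nN)$ in each entry. Since the set is a cone, choosing one unit-norm product per pattern gives the net. □

## 3. Algorithm

### 3.1. The Reduction

A *learner* maps $Y$ to a matrix $\hat Y$ in a fixed set $\mathcal C$. We wrap it in three operations:

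1. Permute the input columns uniformly at random, and undo the permutation on the output.
2. Rescale a nonzero output so that $\|\hat Y\|_{\rm F}^2=\mathcal EN$.
3. Choose the sign of the output so that $\langle\hat Y,Y\rangle\ge0$.

Choose a mixing weight $\alpha>0$ and set $\beta=\alpha b$. Algorithm 1 hides $v$ among $p-1$ simulated atoms. It then estimates the averaged Jacobian of each output column with respect to the corresponding input column.

---

**Algorithm 1** Candidate Matrices from One Batch.

**Require:** a batch $A\in\mathbb R^{n\times N}$; a sufficiently large polynomial $R=R(n)$.

1. Draw uniform unit vectors $d_2,\dots,d_p$. If $\|[d_2,\dots,d_p]\|^2>9p/\bar n$, return an empty list.
2. Repeat $R$ times, keeping $A$ and $d_2,\dots,d_p$ fixed:
   - Draw $\xi^2,\dots,\xi^p\in\mathbb R^N$ with ${\rm BG}(\rho)$ entries, and a standard Gaussian matrix $G=[g_1,\dots,g_N]$.
   - Draw $Z'$ with independent columns $\mathcal N\big(0,(1-\alpha^2)I_n-\tau\beta^2\sum_{j\ge2}d_jd_j^\top\big)$.
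   - Run the wrapped learner on $Y=\alpha A+\beta\sum_{j\ge2}d_j(\xi^j)^\top+Z'+G$, and record $\hat y_ig_i^\top$ for every $i$.
3. Let $\hat M_i$ be the average of the records for column $i$.
4. Return $\Phi\big(\hat M_i-N^{-1}\sum_l\hat M_l\big)$ for $i=1,\dots,N$.

---

Algorithm 2 checks whether any candidate defines a quadratic form with excess variance on fresh samples.

---

**Algorithm 2** Test for One Sparse Direction.

1. Take $\lceil L\rceil$ batches of $N$ samples. Rotate each by an independent Haar orthogonal matrix, run Algorithm 1, and rotate the candidates back.
2. Take $\lceil L\rceil$ fresh blocks of $T=\lceil L^6(\rho^{-1}+\alpha^8k^2/b^4)\rceil$ samples each.
3. Answer "planted" if some candidate $Q$ satisfies, in every block,

$$
\frac1T\sum_{a\in\text{block}}(a^\top Qa-\operatorname{tr}Q)^2>\Big(2+\frac L{\sqrt T}\Big)\|Q\|_{\rm F}^2. \tag{5}
$$

---

### 3.2. Guarantee

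The following theorem uses no hardness assumption. Its proof is in Appendix A.

**Theorem 2. (Compression implies detection)** *Fix $\varepsilon>0$. Let $p,N,1/\rho,1/b,1/\alpha$ be at most polynomial in $n$, with $p\le n$ if $\tau=1$. Suppose that*

$$
\alpha\le\tfrac15,\quad\rho\le\tfrac12,\quad\max\{L^2,\alpha^{-2}\}\le k\le\tfrac n2,\quad N\ge pL^2,\quad\rho^2N\ge L\beta^2. \tag{6}
$$

*Let a polynomial-time learner take values in a set of complexity $r$, where*

$$
r+p\le\frac N{L^2}\min\Big\{\mathcal E,\frac{\bar n^2}{\mathcal E}\Big\}. \tag{7}
$$

*Suppose that on model (4), with probability at least $\varepsilon$, its output is nonzero and satisfies $\langle\hat Y,S\rangle\ge\varepsilon\|\hat Y\|_{\rm F}\|S\|_{\rm F}$. Then Algorithm 2 detects (3) in polynomial time, using*

$$
O\big(L^7(N+\alpha^8k^2/b^4)\big) \tag{8}
$$

*samples.*

The argument runs as follows. The learner cannot tell $v$ from the simulated atoms. It must therefore respond along $v$ in the columns that use $v$. A compressed output cannot track fresh Gaussian noise, so this response is nearly absent from the average over all columns. Finally, the rest of the Jacobian depends only weakly on $A$. After centering, some column gives a matrix whose response along $v$ is large enough, relative to its Frobenius norm, to pass (5).

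## 4. Lower Bounds

In this section, we apply Theorem 2 with $\tau=0$ and with $\tau=1$. The proofs are in Appendix B.

### 4.1. Sparse Dictionary Learning

**Theorem 3. (Average-case barrier)** *Assume BPC. Fix $\delta\in(0,1/2)$ and $\varepsilon\in(0,1)$, and put $\gamma=\delta/6$ and $k=\lceil n^{1/2+\delta}\rceil$. Let $p\le n^{O(1)}$ be a multiple of $k$, and let*

$$
pL^2\le N\le(p/k)^2n^{-\gamma}.
$$

*Let $Y=DX+Z$, where $D$, $X$ and $Z$ are independent and distributed as follows:*

- *$D$ has $p$ independent uniform unit columns;*
- *the entries of $X$ are independent, each being $\mathcal N(0,1)$ with probability $k/p$ and zero otherwise;*
- *the entries of $Z$ are independent $\mathcal N(0,k/n^{1+\gamma})$.*

*No polynomial-time algorithm achieves any of the following with probability at least $\varepsilon$ for all large $n$.*

1. *Return $\hat Y=\hat D\hat X$ with $\|Y-\hat Y\|_{\rm F}^2\le(1-\varepsilon)\|Y\|_{\rm F}^2$, using at most $Nn^{-2\gamma}$ atoms and $n^{1-2\gamma}$ nonzeros per column.*
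2. *Encode $Y$ in $Nn^{1-2\gamma}$ bits so that a fixed polynomial-time decoder attains the same error.*
3. *Return a list of unit vectors such that at least $\varepsilon p$ atoms have absolute inner product at least $\varepsilon$ with some member of the list.*

In these instances, the true factorization has relative error $O(n^{-\gamma})$. The threshold $\sqrt n$ is sharp in the exponent. If instead $k=n^{1/2-\delta}$, with the same signal-to-noise ratio and $N\ge pn$, then (2) meets the size limits in item 1 with any fixed positive relative error.

**Corollary 4. (Squaring is necessary)** *Assume BPC, and fix $c,\varepsilon\in(0,1)$ and $C\ge1$. Consider inputs $(Y,p,k)$ for which (1) has a feasible point with error at most $\varepsilon\|Y\|_{\rm F}^2$ and with $\|x_i\|^2\le2\|y_i\|^2$ for all $i$. No polynomial-time algorithm returns, on every such input with probability at least $1/2$, a dictionary $\hat D$ with at most $p^{2-c}k^C$ atoms and a $Ck^{2-c}$-sparse $\hat X$ such that*

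$$
\|Y-\hat D\hat X\|_{\rm F}^2\le(1-\varepsilon)\|Y\|_{\rm F}^2.
$$

This also answers one half of the question in [11]. Their threshold correlation subroutine, at threshold $t$, loses a factor of order $t$ in the threshold and of order $t^2$ in the objective. By their Theorem 4, losses of $t^{1-c}$ and $t^C$ would give $O(k^{2-c})$ nonzeros and $O(pk^C)$ atoms. Under BPC, the exponent of the threshold loss therefore cannot be improved, even at a polynomial cost in the objective.

### 4.2. Dual Principal Component Pursuit

The instances above are overcomplete. Whitened DPCP gives a lower bound when the benchmark is an orthonormal basis, as in [8,14]. Define

$$
{\rm OPT}_k(Y)=\min\{\|Y-WX\|_{\rm F}^2:\ W\in\mathbb R^{n\times n},\ W^\top W=I_n,\ X\text{ is }k\text{-sparse}\}.
$$

**Theorem 5. (Orthonormal benchmark)** *Fix $\lambda\ge1$ and $\lambda'\ge0$ with $\lambda+\lambda'<2$, and fix $C\ge1$. Suppose that an algorithm runs in time polynomial in $(n,N,1/\eta)$. Suppose that on every input $(Y,k,\eta)$ it returns, with probability at least $1/2$, a dictionary $\hat D$ with at most $nk^{\lambda'}\eta^{-C}$ atoms and a $k^\lambda\eta^{-C}$-sparse $\hat X$ such that*

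$$
\|Y-\hat D\hat X\|_{\rm F}^2\le{\rm OPT}_k(Y)+\eta\|Y\|_{\rm F}^2.
$$

*Then Assumption PSV is false.*

The output dictionary need not be orthonormal. Unlike Corollary 4, this result uses inverse-polynomial accuracy, and most of the energy of its hard instances is noise.

## 5. Conclusions

We have reduced the detection of one sparse direction to approximate dictionary learning. The reduction uses only the accuracy and the complexity of the learner's output. Under BPC, it shows that squared sparsity is optimal in polynomial time, for dictionaries with up to $p^{2-c}k^C$ atoms. Under PSV, it gives a trade-off between sparsity and size for orthonormal benchmarks, for algorithms with polynomial dependence on the inverse accuracy.

All our hard instances contain Gaussian noise and have a limited number of samples. The results do not settle the exactly noiseless model.

## Abbreviations

| Abbreviation | Meaning |
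|---|---|
| BPC | bipartite planted clique |
| DPCP | dual principal component pursuit |
| PSV | planted sparse vector |
| SDL | sparse dictionary learning |

## Appendix A. Proof for Theorem 2

Constants in this appendix may depend on $\varepsilon$ and on the polynomial bounds for the parameters. We first show that a set of small complexity cannot fit Gaussian noise.

**Lemma A1.** *Let $\mathcal C$ have complexity $r$. Let $\Gamma_1,\dots,\Gamma_\ell$ be centered Gaussian $n\times N$ matrices, possibly dependent, each with covariance at most $\sigma^2I_{nN}$. Then*

$$
\mathbb E\max_{j\le\ell}\ \sup_{0\ne M\in\mathcal C}\frac{|\langle M,\Gamma_j\rangle|}{\|M\|_{\rm F}}=O\big(\sigma\sqrt{r+\log\ell}\big).
$$

**Proof.** On the net, this is the usual bound for the maximum of $2\ell e^r$ Gaussian variables. Passing to the net costs at most $(nN)^{-1/2}\max_j\|\Gamma_j\|_{\rm F}$. By Gaussian concentration, the expectation of this cost is $O\big(\sigma(1+\sqrt{\log\ell})\big)$. □

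Now consider one planted batch and one repetition of Algorithm 1. Write $A=bv\xi^\top+Z_A$ with $\xi\in\mathbb R^N$, and set

$$
d_1=v,\qquad\xi^1=\xi,\qquad Z_0=\alpha Z_A+Z'.
$$

Let $\Xi$ have rows $\xi^1,\dots,\xi^p$. We condition throughout on $\|D\|^2\le9p/\bar n$. This changes probabilities by $e^{-\Omega(n)}$ and ensures that the algorithm does not stop in Step 1.

If $\tau=1$, then $p\le n$ and $\beta^2\|D\|^2\le9\alpha^2$. Hence the covariance of $Z'$ is positive definite in both cases. Given $D$, the columns of $Z_0$ have covariance

$$
I_n-\tau\beta^2DD^\top\succeq\tfrac12I_n. \tag{A1}
$$

Thus $Y=\beta D\Xi+Z_0+G$ follows model (4), with $Z=Z_0+G$. The law of $(D,\Xi,Z_0,G,\hat Y)$ is unchanged when the pairs $(d_j,\xi^j)$ are permuted. We call this property *exchangeability*.

Let $\Omega_i$ be the support of column $i$ of $\Xi$, and let $J$ be the support of $\xi$. Let $\mathcal F$ be the $\sigma$-field generated by $(D,\xi,Z_A)$, and define

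$$
M_i=\mathbb E[\hat y_ig_i^\top\mid\mathcal F],\qquad\bar M=\frac1N\sum_lM_l,\qquad Q_i=\Phi(M_i-\bar M).
$$

Given $\mathcal F$, the records in Algorithm 1 are independent, with mean $M_i$ and second moment at most $n\mathcal EN$. For a large enough polynomial $R$, all candidates are therefore within any prescribed inverse-polynomial distance of the $Q_i$, with probability $1-o(1)$.

**Lemma A2.** *We have*

$$
\|S\|_{\rm F}^2=(1+o_P(1))\mathcal EN,\qquad\mathbb E\max_i\|D_{\Omega_i}\|^2=O(1),\qquad\mathbb E\|\Xi\|^2=O(N).
$$

**Proof.** Given $D$ and $\Omega_i$, column $i$ of $S$ is Gaussian, and its covariance has trace $\beta^2|\Omega_i|/\rho$. Given only $D$, the squared column norms are thus independent, with mean $\mathcal E$ and second moment $O(\mathcal E^2)$. Chebyshev's inequality gives the first claim.

Since $k\ge L^2$, all supports satisfy $|\Omega_i|\le2k\le n$ with probability $1-n^{-\omega(1)}$. They are independent of $D$. A fixed set of at most $n$ columns of $D$ has norm at most $3$ with probability $1-e^{-\Omega(n)}$. The bound $\|D\|^2\le p$ handles the exceptional event, which proves the second claim.

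The columns $\Xi e_i$ are independent and have identity covariance. The standard bound for sums of independent positive semidefinite matrices [24] gives

$$
\mathbb E\|\Xi\|^2=O\big(N+L\,\mathbb E\max_i\|\Xi e_i\|^2\big).
$$

Binomial and chi-squared tails give $\mathbb E\max_i\|\Xi e_i\|^2=O(p)$, because $k\ge L^2$. The third claim follows from $N\ge pL^2$. □

The next lemma shows that the learner responds along $v$ on the columns in $J$.

**Lemma A3.** *There is a constant $c_0>0$ such that, for large $n$, with probability at least $c_0$,*

$$
\sum_{i\in J}v^\top M_iv\ge\varepsilon^2\rho N/5.
$$

**Proof.** The wrapped output satisfies $\langle\hat Y,Y\rangle\ge0$, so

$$
\langle\hat Y,S\rangle\ge|\langle\hat Y,S\rangle|-2|\langle\hat Y,Z\rangle|.
$$

Apply Lemma A1 conditionally on $D$ and the random permutation. By (7), it gives $\mathbb E|\langle\hat Y,Z\rangle|=O(\sqrt{\mathcal ENr})=o(\mathcal EN)$. The learner's guarantee and Lemma A2 now yield $\mathbb E\langle\hat Y,S\rangle\ge\varepsilon^2\mathcal EN/2$.

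Put $H_j=d_j^\top\hat Y\xi^j$. Then $\beta\sum_jH_j=\langle\hat Y,S\rangle$ and $\sum_jH_j^2\le\|\hat Y\|_{\rm F}^2\|\Xi\|^2$. By exchangeability,

$$
\mathbb EH_1\ge\varepsilon^2\beta N/2,\qquad\mathbb EH_1^2=O(\beta^2N^2).
$$

Let $f=\mathbb E[\hat Y^\top v\mid\mathcal F]\in\mathbb R^N$, so that $\langle f,\xi\rangle=\mathbb E[H_1\mid\mathcal F]$. The Paley–Zygmund inequality, applied to the positive part of this variable, shows that

$$
\langle f,\xi\rangle\ge\varepsilon^2\beta N/4 \tag{A2}
$$

with probability bounded away from zero.

Condition on $(D,Z_A,J)$, and regard $f_J$ as a function of $\xi_J\sim\mathcal N(0,\rho^{-1}I)$. It is a Gaussian convolution of a bounded function, so it is smooth with bounded derivatives. These are

$$
\frac{\partial f_l}{\partial\xi_i}=\beta\,\mathbb E\big[\langle\hat y_l,v\rangle\langle g_i,v\rangle\mid\mathcal F\big].
$$

In particular, $\operatorname{div}f_J=\beta\sum_{i\in J}v^\top M_iv$. The second-order Stein formula [25] gives

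$$
\mathbb E\big(\langle f,\xi\rangle-\rho^{-1}\operatorname{div}f_J\big)^2\le\rho^{-1}\mathbb E\|f_J\|^2+\rho^{-2}\mathbb E\|\nabla f_J\|_{\rm F}^2. \tag{A3}
$$

By exchangeability and Lemma A2,

$$
h:=\mathbb E\sum_{l\in J}\langle\hat y_l,v\rangle^2=\frac1p\,\mathbb E\sum_l\|D_{\Omega_l}^\top\hat y_l\|^2=O(\beta^2N).
$$

Jensen's inequality gives $\mathbb E\|f_J\|^2\le h$. Given $\mathcal F$, the variables $\langle g_i,v\rangle$ are orthonormal, so Bessel's inequality gives $\mathbb E\|\nabla f_J\|_{\rm F}^2\le\beta^2h$. By (6), the right side of (A3) is therefore

$$
O\Big(\beta^2N^2\Big(\frac1{\rho N}+\frac{\beta^2}{\rho^2N}\Big)\Big)=o(\beta^2N^2).
$$

Combining this with (A2) proves the lemma. □

In contrast, the response averaged over all columns is small.

**Lemma A4.** *We have $\mathbb E|v^\top\bar Mv|=O(1/L)$.*

**Proof.** By Jensen's inequality and exchangeability,

$$
\mathbb E|v^\top\bar Mv|\le\frac1{pN}\mathbb E\sum_j|d_j^\top\hat YG^\top d_j|=\frac1{pN}\mathbb E\max_{s\in\{\pm1\}^p}\big\langle\hat Y,D\operatorname{diag}(s)D^\top G\big\rangle.
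$$

Condition on $D$ and the random permutation. Apply Lemma A1 with $\ell=2^p$ and $\sigma=9p/\bar n$. The result is $O\big(\bar n^{-1}\sqrt{\mathcal E(r+p)/N}\big)$, which is $O(1/L)$ by (7). □

We next bound the size of the centered matrices. The factor $\alpha^2$ in the first bound is the gain that Theorem 3 needs.

**Lemma A5.** *We have*

$$
\mathbb E\sum_{i\in J}\|Q_i\|_{\rm F}^2=O(\rho N\alpha^2\mathcal E),\qquad\mathbb E\sum_{i\in J}\|Q_iv\|^2=O(\beta^2N).
$$

**Proof.** Let $B_i=\mathbb E[\hat y_ig_i^\top\mid D,\Xi,Z_0]$. Regard $B=(B_i)_{i\le N}$ as one vector, with $|B|^2=\sum_i\|B_i\|_{\rm F}^2$. Bessel's inequality gives $|B|^2\le\mathcal EN$. Moreover, $M:=(M_i)_{i\le N}=\mathbb E[B\mid\mathcal F]$.

Define the first terms of the Hoeffding decomposition over the rows of $\Xi$:

$$
U=\mathbb E[B\mid D,Z_0],\qquad V_j=\mathbb E[B\mid D,Z_0,\xi^j]-U.
$$

The $V_j$ are projections of $B$ onto mutually orthogonal subspaces, so $\sum_j\mathbb E|V_j|^2\le\mathcal EN$. Exchangeability gives $\mathbb E|V_1|^2\le\mathcal EN/p$. Since $\Xi$ is independent of $(D,Z_A,Z_0)$,

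$$
M=U'+V',\qquad U'=\mathbb E[U\mid D,Z_A],\qquad V'=\mathbb E[V_1\mid\mathcal F].
$$

We use the Gaussian maximal correlation inequality [26]. If $Z_1,Z_2$ are independent centered Gaussian vectors and $\operatorname{Cov}Z_1\preceq\kappa\operatorname{Cov}(Z_1+Z_2)$, then

$$
\operatorname{Var}\big(\mathbb E[F(Z_1+Z_2)\mid Z_1]\big)\le\kappa\operatorname{Var}F(Z_1+Z_2).
$$

This form follows by diagonalizing the two covariances simultaneously and expanding $F$ in Hermite polynomials. By (A1), it applies given $D$, with $Z_1=\alpha Z_A$ and $\kappa=2\alpha^2$. Writing $U^0=\mathbb E[B\mid D]$, we obtain

$$
\mathbb E|U'-U^0|^2\le2\alpha^2\mathcal EN.
$$

Let $\Pi$ be the orthogonal projection that subtracts the average of the $N$ components. The random column permutation makes all components of $U^0$ equal. Hence

$$
\Pi M=\Pi(U'-U^0)+\Pi V'.
$$

The first term is independent of $J$, and each index lies in $J$ with probability $\rho$. Therefore

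$$
\mathbb E\sum_{i\in J}\|Q_i\|_{\rm F}^2\le4\rho\alpha^2\mathcal EN+2\mathcal EN/p.
$$

The first claim follows because $1/p=\rho/k\le\rho\alpha^2$.

For the second claim, both $J$ and $v$ are $\mathcal F$-measurable. Jensen's inequality, exchangeability and Lemma A2 give

$$
\mathbb E\sum_{i\in J}\|Q_iv\|^2\le\frac1p\,\mathbb E\sum_i\big\|\Phi((\Pi B)_i)D_{\Omega_i}\big\|_{\rm F}^2=O(\mathcal EN/p)=O(\beta^2N).\qquad\square
$$

For a constant $C_1$, call a symmetric matrix $Q$ *good* if $q:=v^\top Qv>0$ and

$$
\|Q\|_{\rm F}^2\le C_1\alpha^2\mathcal Eq^2,\qquad\|Qv\|^2\le C_1b^2q^2/\rho. \tag{A4}
$$

**Lemma A6.** *Under the null hypothesis, a fixed symmetric $Q$ passes (5) in all blocks with probability $n^{-\omega(1)}$. Under (3), given $v$, a fixed good $Q$ passes in all blocks with probability $1-o(1)$. Both estimates are uniform in $Q$.*

**Proof.** Write $\Delta=a^\top Qa-\operatorname{tr}Q$. Under the null hypothesis, $\mathbb E\Delta^2=2\|Q\|_{\rm F}^2$ and $\mathbb E\Delta^4=O(\|Q\|_{\rm F}^4)$. By Chebyshev's inequality, one block passes with probability $O(L^{-2})$. There are $\lceil L\rceil$ independent blocks, which gives the first claim.

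Under (3), write $a=\zeta v+w$. Here $w\sim\mathcal N(0,P)$ is independent of $\zeta$, and $P=I_n-vv^\top$. Then

$$
\Delta=q(\zeta^2-1)+2\zeta\langle Qv,w\rangle+\big(w^\top Qw-\mathbb Ew^\top Qw\big),
$$

and the three terms are orthogonal. The variable $\zeta$ has variance at least $1$. Its fourth cumulant is $3b^4(\rho^{-1}-1)\ge b^4/\rho$. It follows that

$$
\mathbb E\Delta^2\ge(2+b^4/\rho)q^2+4\|PQv\|^2+2\|PQP\|_{\rm F}^2=2\|Q\|_{\rm F}^2+b^4q^2/\rho.
$$

Also $\mathbb E\zeta^4=O(1+b^4/\rho)$ and $\mathbb E\zeta^8=O(1+b^8/\rho^3)$. By (A4),

$$
\mathbb E\Delta^4=O\Big(\frac{b^8q^4}{\rho^3}+\frac{b^4\|Qv\|^4}\rho+\|Q\|_{\rm F}^4\Big)=O\Big(q^4\Big(\frac{b^8}{\rho^3}+\alpha^4\mathcal E^2\Big)\Big).
$$

Note that $\rho^2\alpha^4\mathcal E^2/b^8=\alpha^8k^2/b^4$. By the choice of $T$, a block average has variance $O\big(L^{-6}(b^4q^2/\rho)^2\big)$. The margin in (5) is $L\|Q\|_{\rm F}^2/\sqrt T=O(L^{-2}b^4q^2/\rho)$. Each block therefore fails with probability $O(L^{-6})$, and a union bound gives the second claim. □

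**Proof of Theorem 2.** Put

$$
q_i=v^\top Q_iv,\qquad t_i=\Big(\frac{\|Q_i\|_{\rm F}^2}{\alpha^2\mathcal E}+\frac{\rho\|Q_iv\|^2}{b^2}\Big)^{1/2}.
$$

We have $|J|\le2\rho N$ with probability $1-o(1)$. Lemmas A3 and A4 then give $\sum_{i\in J}q_i\ge\varepsilon^2\rho N/6$ with probability at least $c_0-o(1)$.

Lemma A5 gives $\mathbb E\sum_{i\in J}(1+t_i)=O(\rho N)$. By Markov's inequality, there is a constant $C_2$ such that

$$
0<\sum_{i\in J}(1+t_i)\le C_2\sum_{i\in J}q_i
$$

with probability at least $c_0/2$. On this event, some $i$ satisfies $1+t_i\le C_2q_i$. The matrix $Q_i$ is then good, and $q_i\ge1/C_2$. A sufficiently small inverse-polynomial estimation error preserves (A4) with a larger $C_1$.

Because of the Haar rotations, each batch has the same success probability for every $v$. Given $v$, the batches are independent. Some batch therefore supplies a good candidate with probability $1-o(1)$, and Lemma A6 shows that the test answers "planted".

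Under the null hypothesis, there are polynomially many candidates, independent of the fresh blocks. Lemma A6 and a union bound show that none passes, with probability $1-o(1)$.

The test uses $\lceil L\rceil(N+T)$ samples. Since $1/\rho\le N$, this gives (8). □

## Appendix B. Proof for Theorem 3, Corollary 4 and Theorem 5

Whenever an algorithm exceeds its stated size limits, we replace its output by zero. We first convert a planted biclique into model (3), following [18,19].

**Lemma A7.** *Let $N_0\le n^{O(1)}$, $N'=o(N_0)$, $\rho=t/N_0$ and $b^2=\rho s/L^4\le1$. There is a polynomial-time map from the BPC problem to $N'$ samples in $\mathbb R^n$. It sends the null and planted laws to within $o(1)$, in total variation, of the null law and of (3) with $\tau=0$, respectively.*

**Proof.** Keep the first $N'$ columns. The indicators of the planted columns are sampled without replacement. They are within $O(N'/N_0)$, in total variation, of independent Bernoulli$(\rho)$ variables [27].

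Let $\mu=1/L$, and let $\varphi_\mu$ be the density of $\mathcal N(\mu,1)$. Replace each entry $1$ by a draw from $\varphi_\mu$. Replace each entry $0$ by a draw from the density proportional to $(2\varphi_0-\varphi_\mu)_+$, obtained by rejection sampling. The discarded negative part has mass $e^{-\Omega(L^2)}$. Up to negligible total error, an ordinary column becomes $\mathcal N(0,I_n)$. A planted column becomes $\mathcal N(\mu\sqrt s\,v_0,I_n)$, where $v_0$ is the normalized indicator of the planted rows.

Next replace each column $a$ by $\zeta a+\sqrt{1-\zeta^2}\,g$, with fresh $\zeta\sim\mathcal N(0,L^{-2})$ and $g\sim\mathcal N(0,I_n)$. The probability that some $|\zeta|$ exceeds $1$ is negligible. The noise remains standard Gaussian and is independent of $\zeta$. The planted amplitude becomes $\mathcal N(0,s/L^4)=\mathcal N(0,b^2/\rho)$.

Finally, apply one Haar rotation to all columns. □

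**Proof of Theorem 3.** Rescale $Y$ so that the noise has variance $2$. Up to the negligible conditioning on $\|D\|$, this is model (4) with

$$
\tau=0,\qquad\rho=k/p,\qquad\mathcal E=2n^{1+\gamma}.
$$

The bounds on $N$ imply $p\ge k^2$. Hence $\bar n=n$ and $\rho\le1/k$. Choose

$$
s=\lfloor n^{1/2-\gamma}\rfloor,\qquad t=\lfloor n^{-\gamma/2}/\rho\rfloor,\qquad N_0=t/\rho,\qquad b^2=\rho s/L^4.
$$

Then $N_0$ is an integer, $s=o(\sqrt n)$ and $t^2/N_0=t\rho=o(1)$. So Assumption BPC applies to these parameters.

Since $\delta=6\gamma$, the mixing weight satisfies

$$
\alpha^2=\frac{\mathcal E}{b^2p}=\frac{\mathcal EL^4}{ks}=\Theta(n^{-4\gamma}L^4).
$$

Thus $\alpha\to0$ and $\alpha^2k\to\infty$. Moreover, $\beta^2/\rho=\mathcal E/k\le k$ and $\rho N\ge kL^2$. This verifies (6). Condition (7) holds for every $r=O(Nn^{1-2\gamma}L)$. Finally,

$$
\frac{\alpha^8k^2}{b^4}=\rho^{-2}\,\frac{\alpha^8k^2L^8}{s^2}=O\big(\rho^{-2}n^{-2\gamma}L^{24}\big).
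$$

As $N\le\rho^{-2}n^{-\gamma}$, the sample count (8) is $o(N_0)$. Lemma A7 therefore supplies enough samples.

In items 1 and 2, the outputs have complexity $O(Nn^{1-2\gamma}L)$, by Proposition 1 or by counting messages. The error bound implies

$$
2\langle\hat Y,Y\rangle\ge\varepsilon\|Y\|_{\rm F}^2+\|\hat Y\|_{\rm F}^2\ge2\sqrt\varepsilon\,\|\hat Y\|_{\rm F}\|Y\|_{\rm F}.
$$

Since $\|Z\|_{\rm F}=o_P(\|S\|_{\rm F})$, the learner satisfies the hypothesis of Theorem 2 with constant $\varepsilon/2$. The resulting test contradicts BPC.

For item 3, embed each rotated batch as in Algorithm 1, and run the assumed algorithm once. By exchangeability, its list contains a unit vector $d$ with $|\langle d,v\rangle|\ge\varepsilon$ with probability at least $\varepsilon^2-o(1)$. The matrix $Q=dd^\top$ has $q\ge\varepsilon^2$, $\|Q\|_{\rm F}=1$ and $\|Qv\|\le1$. It is good because $\alpha^2\mathcal E\ge1$ and $b^2/\rho\ge1$. Using these matrices as the candidates in Algorithm 2 again contradicts BPC, by Lemma A6. □

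**Proof of Corollary 4.** Apply Theorem 3 with $\delta=c/8$, and denote its expected sparsity by $k_0=\lceil n^{1/2+\delta}\rceil$. For an integer $h\ge(C+5)/c$, set

$$
p=k_0n^h,\qquad N=n^{2h-1},\qquad k=2k_0.
$$

These values satisfy the bounds on $N$ in Theorem 3.

With probability $1-o(1)$, the following hold for every column:

- $x_i$ has at most $k$ nonzeros, and $\|x_i\|^2=(1+o(1))k_0$;
- the singular values of $D_{\Omega_i}$ are $1+o(1)$, because $k=o(n)$;
- $\|z_i\|^2=o(k_0)$.

Hence $(Y,p,k)$ satisfies the promise of the corollary.

The permitted output sizes satisfy

$$
Ck^{2-c}=O(n^{1-2\delta})=o(n^{1-2\gamma}),\qquad p^{2-c}k^C\le n^{(h+1)(2-c)+C}\le N/n^2.
$$

The assumed algorithm would therefore achieve item 1 of Theorem 3 with probability $1/2-o(1)$. This contradicts that theorem with the constant $\min\{\varepsilon,1/3\}$. □

**Proof of Theorem 5.** Choose a rational $\theta$ with $1/(2-\lambda')<\theta<1/\lambda$. Then $\theta\in(1/2,1)$. Choose a rational $\gamma>0$ with

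$$
(2C+4)\gamma\le\min\{1-\lambda\theta,\ (2-\lambda')\theta-1\}.
$$

Use model (4) with

$$
\tau=b=1,\qquad\alpha=\beta=\tfrac15,\qquad\rho=n^{\theta-1},\qquad p=\lfloor n^{1-\gamma}\rfloor,\qquad N=\lfloor n^{2\theta-2\gamma}\rfloor.
$$

Since $2\theta-1\ge6\gamma$, the conditions (6) hold.

Run the assumed algorithm with sparsity parameter $\lceil n^\theta\rceil$ and accuracy $\eta=n^{-2\gamma}$. Its number of atoms $p'$ and its sparsity $K$ satisfy

$$
\frac{np'+KN}{nN}=O\Big(n^{2C\gamma}\big(n^{1-(2-\lambda')\theta+2\gamma}+n^{\lambda\theta-1}\big)\Big)=O(n^{-2\gamma}).
$$

By Proposition 1, its outputs have complexity $r=O(Nn^{1-2\gamma}L)$. Here $\bar n=p$ and $\mathcal E=p/25$, so (7) holds.

It remains to check the correlation with $S$. Let $W_0$ be the polar factor of $D$, and put $S'=\beta W_0\Xi$. As $p=o(n)$, we have $\|W_0-D\|=o_P(1)$. Hence $\|S'-S\|_{\rm F}=o_P(\|S\|_{\rm F})$.

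With probability $1-o(1)$, every column of $\Xi$ has at most $2\rho p\le n^\theta$ nonzeros. Completing $W_0$ to an orthonormal basis then makes $S'$ feasible for the benchmark.

Given $(D,\Xi)$, the matrix $Z$ is centered Gaussian with covariance at most $2I$. Therefore $\langle Z,S'\rangle=O_P(\|S\|_{\rm F})$, and

$$
\|Y\|_{\rm F}^2-\|Y-S'\|_{\rm F}^2=(1+o_P(1))\|S\|_{\rm F}^2.
$$

Also $\eta\|Y\|_{\rm F}^2=O_P(Nn^{1-2\gamma})=o_P(\|S\|_{\rm F}^2)$. When the algorithm succeeds, its output $\hat Y=\hat D\hat X$ thus satisfies

$$
2\langle\hat Y,Y\rangle\ge\|\hat Y\|_{\rm F}^2+(1-o_P(1))\|S\|_{\rm F}^2\ge(2-o_P(1))\|\hat Y\|_{\rm F}\|S\|_{\rm F}.
$$

Lemma A1 gives $|\langle\hat Y,Z\rangle|/\|\hat Y\|_{\rm F}=O_P(\sqrt r)=o_P(\|S\|_{\rm F})$. So Theorem 2 applies with $\varepsilon=1/3$. It detects whitened DPCP from

$$
O\big(L^7(N+\rho^2p^2)\big)=O\big(L^7n^{2\theta-2\gamma}\big)=o\big((\rho n)^2n^{-\gamma}\big)
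$$

samples. This contradicts Assumption PSV. □
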